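# The Worst-Case Rate and the Critical Step Size of Test-Time Adaptation in Latent Guided Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Guided Sampling (LGS) runs $K$ Metropolis chains on a cost-tilted decoder and adapts the decoder by Stochastic Approximation. Its existing guarantees have constants exponential in the range of the cost. We determine what can be guaranteed uniformly in this range. We assume smooth decoders with score at most $L$, an initial objective gap at most $\Delta$, and an initial normalizing constant above a sufficiently small fixed level.

With $N$ cost evaluations, no algorithm can guarantee a gradient norm below $(1-\delta)L\Delta/\log N$ at a parameter whose objective exceeds the initial one by at most $\Delta$. LGS with non-interacting latent proposals comparable to the prior attains $(1+\delta)L\Delta/\log N$. For small nonincreasing steps $\gamma_m$ and chains started at equilibrium, we also find the critical step size. The chains track their moving target if $\sum_{j\le m}\gamma_j$ stays a fixed fraction below
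$$\frac{K}{K-1}\,\frac{\log^2(1/\gamma_m)}{L^2\Delta}.$$
If the sum exceeds this level by a fixed fraction, tracking fails on a four-city Travelling Salesman instance that depends on the schedule.

## 1. Introduction

Neural solvers for Combinatorial Optimization often keep learning at inference time. In the LGS method of Surendran, Fermanian and Le Corff (2025), a decoder proposes solutions and a Metropolis step filters them by cost. A gradient step then lowers the *test objective*, which is the mean cost under the filtered distribution.

These authors bound the sampling error under the assumption that the parameters converge. For the parameters, they invoke a rate $O(\log m/\sqrt m)$ on the squared gradient, plus a bias term, with steps $\gamma_m=1/\sqrt m$ (their Theorem 5.3 and Appendix D.3). Their minorization constant contains the factor $e^{-\lambda B}$, where $\lambda$ is the inverse temperature and $B$ is the range of the cost. This range grows with the instance. It is also large when constraints are enforced by penalties, an extension they propose. One may hope to remove the factor when the pretrained model is good.

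The obstacle is that the test objective barely registers rejected proposals. It can decrease while the decoder moves almost all its mass to solutions that are never accepted. Adaptation can therefore stop a sampler that initially mixed in constant time.

Our contributions quantify this effect under Assumptions 1–3 below.

- **A lower bound for every algorithm.** With $N$ cost evaluations, the best guaranteed gradient norm at an admissible parameter is at least $(1-\delta)L\Delta/\log N$. This holds for a known one-parameter softmax decoder and costs of range $O(\log N)$.
- **A matching guarantee.** LGS with non-interacting proposals attains $(1+\delta)L\Delta/\log N$ with high probability. We use no projection, no bound on the cost range, and no assumption that the parameters converge.
- **The critical step size, with its constant.** We locate the threshold for tracking among small nonincreasing schedules. For every schedule $\gamma_m\propto m^{-\alpha}$ with $0\le\alpha<1$, the worst-case tracking error tends to one.

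The hard instances depend on the budget or on the schedule, so these results are consistent with asymptotic rates for a fixed instance. Their initial normalizing constant is bounded below in terms of $\delta,\lambda,\Delta$ only.

## 2. Related Work

**Stochastic Approximation with Markov noise.** Karimi et al. (2019) and Che et al. (2024) prove polynomial stationarity rates under ergodicity conditions that are uniform in the parameter. Sarkar et al. (2026) obtain optimal mixing-time dependence under a Polyak–Łojasiewicz condition. In our setting, the mixing time can grow exponentially with the distance travelled by the parameter.

The closest earlier work is that of Younes (1988, 1999), who met this difficulty in likelihood estimation for Gibbs fields. He proved almost sure convergence for steps $c/m$ with $c$ small, and showed that loss of ergodicity can make such recursions fail. Those steps sum to order $\log m$. Our threshold has order $\log^2m$ and concerns a high-probability guarantee for a different objective.

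We borrow the idea of stopping on growing sets from Saksman and Vihola (2010) and Andrieu and Vihola (2014). We also use the Poisson decomposition of Benveniste et al. (1990) and the descent argument of Ghadimi and Lan (2013).

**Lower bounds.** Given unbiased gradients of bounded variance, finding a stationary point of a smooth function has polynomial complexity (Ghadimi and Lan, 2013; Arjevani et al., 2023). We count cost evaluations, and the complexity becomes exponential in the inverse accuracy. Mousavi-Hosseini and Erdogdu (2026) study barriers to policy gradient caused by the base model. Golowich et al. (2026) study the query complexity of sampling with test-time training. In our examples the base model is good, and the barrier appears during adaptation.

**Markov Chain Monte Carlo.** Sensitivity to relative changes in transition probabilities is studied by Ding and Peres (2013) and Thiede et al. (2014). We need an estimate of this kind as a tool, and derive it from classical facts about sectorial forms (Kato, 1966) and polynomials. Simultaneous updates with interacting proposals need not preserve the product target (Sprungk et al., 2023). For this reason, our upper bounds concern non-interacting proposals.

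## 3. Notation and Background

### 3.1 Notation

We write $\mu(f)=\int f\,d\mu$, $a\wedge b=\min(a,b)$, and $|\cdot|$ for the Euclidean norm. The problem instance is omitted from the notation.

### 3.2 Problem Setting

The latent space $\mathsf Z\subset\mathbb R^{d_z}$ is compact and the solution set $\mathsf Y$ is finite. A particle is a pair $u=(z,y)$ with cost $C(u)=C(y)$. Shifting the cost does not affect LGS, so we take $\min C=0$.

Let $p_\phi(z)$ be the fixed encoder density. Let $p_\theta(y|z)$ be the decoder, with $\theta\in\mathbb R^d$ and pretrained value $\theta_0=0$. For $\lambda>0$, set
$$
\nu_\theta(du)=p_\phi(z)p_\theta(y|z)\,dz,\qquad W(\theta)=\nu_\theta(e^{-\lambda C}),\qquad \pi_\theta=\frac{e^{-\lambda C}\nu_\theta}{W(\theta)}.
$$
The test objective is $\mathcal L(\theta)=\pi_\theta(C)$, and the score is $s_\theta(u)=\nabla_\theta\log p_\theta(y|z)$.

### 3.3 Latent Guided Sampling

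From $(z,y)$, the kernel $P_\theta$ proposes $z'\sim q(\cdot|z)$ and rejects it if $z'\notin\mathsf Z$. Otherwise it draws $y'\sim p_\theta(\cdot|z')$ and accepts the pair with probability
$$1\wedge\frac{p_\phi(z')}{p_\phi(z)}e^{-\lambda(C(y')-C(y))}.$$
On rejection, both coordinates are kept. This is the kernel analyzed by Surendran et al.

Fix $K\ge2$, and write $\mathbf P_\theta=P_\theta^{\otimes K}$, $\Pi_\theta=\pi_\theta^{\otimes K}$ and $\kappa=1-1/K$. For a population $U=(u^1,\dots,u^K)$ with mean cost $\bar C$, let
$$H_\theta(U)=\frac1K\sum_{k=1}^K\big(C(u^k)-\bar C\big)s_\theta(u^k).$$
Given deterministic steps $\gamma_m$, LGS iterates
$$U_m\sim\mathbf P_{\theta_{m-1}}(U_{m-1},\cdot),\qquad \theta_m=\theta_{m-1}-\gamma_mH_{\theta_{m-1}}(U_m).$$
Unless a burn-in is specified, $U_0\sim\Pi_0$. The *tracking error* compares the law of the population with its current target:
$$\mathcal E_m=\sup_{0\le f\le1}\big|\mathbb E[f(U_m)-\Pi_{\theta_m}(f)]\big|.$$

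## 4. Theoretical Results

Fix $K$, $\lambda$, and constants $\varrho\ge1$, $L>0$, $L_2\ge L^2/4$ and $\Delta>0$.

**Assumption 1.** The proposal $q$ is symmetric on $\mathsf Z$. For all $z,z'\in\mathsf Z$, both $p_\phi(z')/p_\phi(z)$ and $q(z'|z)/p_\phi(z')$ lie in $[1/\varrho,\varrho]$.

Such a $\varrho$ exists whenever the densities are positive and continuous.

**Assumption 2.** The map $\theta\mapsto\log p_\theta(y|z)$ is twice continuously differentiable, with $|s_\theta|\le L$ and $\|\nabla_\theta s_\theta\|\le L_2$.

These are uniform versions of the score and smoothness conditions of Surendran et al.

**Assumption 3.** $W(0)\ge w_0$ and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

The first inequality makes the pretrained sampler mix in $O(\varrho^2/w_0)$ steps. Let $\mathcal C(w_0)$ be the class of models and costs satisfying Assumptions 1–3. It places no restriction on $d$, $|\mathsf Y|$ or $\max C$.

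### 4.1 Optimal Rate for the Test Objective

Call $\theta$ *admissible* if $\mathcal L(\theta)\le\mathcal L(0)+\Delta$. Call it *$\varepsilon$-stationary* if it is admissible and $|\nabla\mathcal L(\theta)|\le\varepsilon$. Admissibility is needed because a softmax decoder can make the gradient vanish by collapsing onto a bad solution.

**Theorem 4.1.** *Let $\delta\in(0,1)$.*

*(i) There is $w_0=w_0(\delta,\lambda,\Delta)>0$ with the following property. For all large $N$, the class $\mathcal C(w_0)$ contains a family of instances that share a one-parameter softmax decoder and satisfy $\lambda\max C\le(1+\delta)\log N$. Consider any randomized algorithm that knows the model and evaluates $C$ at most $N$ times. On some instance of the family, its output is $(1-\delta)L\Delta/\log N$-stationary with probability only $O(1/\sqrt{\log N})$.*

*(ii) Let $w_0>0$. LGS with a burn-in, a constant step and the output rule of Appendix C uses at most $N$ cost evaluations. Its output is $(1+\delta)L\Delta/\log N$-stationary with probability tending to one, uniformly over $\mathcal C(w_0)$.*

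In particular, no algorithm can guarantee stationarity at a rate $\mathrm{poly}(\max C,1/w_0)\,N^{-c}$ with $c>0$. Part (i) covers interacting proposals, Adam, importance sampling and every update schedule.

### 4.2 Critical Step Size

For a finite or infinite sequence of steps, put $\Gamma_m=\sum_{j\le m}\gamma_j$. When the steps lie in $(0,1)$, define their *load* by
$$\Lambda=\sup_m\frac{\kappa L^2\Delta\,\Gamma_m}{\log^2(1/\gamma_m)}.$$

**Theorem 4.2.** *For $\delta\in(0,1)$ and $w_0>0$, there is $\gamma_*>0$ with the following property. Let the steps be positive and nonincreasing, with $\gamma_1\le\gamma_*$ and $\Lambda\le1-\delta$. Put $\epsilon=\gamma_1^{\delta/32}$. Then $\sup_m\mathcal E_m\le\epsilon$ on every instance of $\mathcal C(w_0)$. Moreover, with probability at least $1-\epsilon$, for all $m\ge1$,*
$$L|\theta_m|\le\log(1/\gamma_m),\qquad \Big|\theta_m+\kappa\sum_{j\le m}\gamma_j\nabla\mathcal L(\theta_{j-1})\Big|\le\epsilon,\tag{1}$$
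$$\mathcal L(\theta_m)+\kappa\sum_{j\le m}\gamma_j|\nabla\mathcal L(\theta_{j-1})|^2\le\mathcal L(0)+\epsilon.\tag{2}$$

The threshold can be read as follows. While the chains track their target, descent limits the distance travelled to about $\sqrt{\kappa\Delta\Gamma_m}$. The mixing time is then at most of order $\exp(L\sqrt{\kappa\Delta\Gamma_m})$. The condition $\Lambda<1$ makes this time much shorter than $1/\gamma_m$.

**Theorem 4.3.** *For $\delta\in(0,1)$, there is $w_0>0$ such that, for all large $\ell$, some three-solution instance $\mathcal I_\ell\in\mathcal C(w_0)$ has the following properties.*

*(i) If $M\le\ell^3e^\ell$ and nonnegative steps satisfy $\kappa L^2\Delta\Gamma_M\ge(1+\delta)\ell^2$, then $\max_{m\le M}\mathcal E_m\ge\delta/20$. In particular, every positive nonincreasing schedule with $\Lambda>1+\delta$ and $\gamma_1$ small enough has $\sup_m\mathcal E_m\ge\delta/20$ on some $\mathcal I_\ell$.*

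*(ii) Fix a positive nonincreasing schedule with $\Gamma_M/\log^2M\to\infty$. On $\mathcal I_{\log M}$, with probability tending to one, $\pi_{\theta_M}$ gives mass $1-o(1)$ to the worst solution, and no particle has visited that solution. Hence $\mathcal E_M\to1$ along these instances.*

The instances are Euclidean Travelling Salesman Problems on the corners of a rectangle. Part (ii) applies to $\gamma_m=1/\sqrt m$.

For an example near the threshold, take $\gamma_m=\beta\log(m+m_0)/(m+m_0)$. The load tends to $\beta\kappa L^2\Delta/2$ as $m_0\to\infty$, so the critical coefficient is $\beta=2/(\kappa L^2\Delta)$.

Surendran et al. ask how often the parameters should be updated. Part (i) allows zero steps, so it covers every deterministic spacing of the updates. Over $M$ iterations, no spacing raises the largest total step size compatible with uniform tracking beyond $(1+o(1))\log^2M/(\kappa L^2\Delta)$. By Theorem 4.2, updating at every iteration already reaches this value asymptotically.

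## 5. Conclusion

Uniformly in the cost range, and for small fixed $w_0$, the optimal stationarity rate for the LGS objective is logarithmic. LGS attains it with steps just below the level at which its sampler can fail. These results concern the sampler and the test objective, and do not bound the cost of the best solution found. Extending the upper bounds to interacting proposals remains open.

## Appendix A. Preliminaries on the Markov Kernel

Throughout the appendices, $c$ is a constant that depends only on $K,\lambda,\varrho,L,L_2,\Delta,w_0,\delta$. Its value may change between occurrences.

### A.1 Basic Bounds

Write $P_\theta(u,\cdot)=T_\theta(u,\cdot)+r_\theta(u)\delta_u$, where $T_\theta$ describes the accepted moves. The measure $\pi_\theta(du)T_\theta(u,du')$ is symmetric. By Assumption 1,
$$\varrho^{-2}\le\frac{T_\theta(u,du')}{\big(1\wedge e^{-\lambda(C(u')-C(u))}\big)\nu_\theta(du')}\le\varrho^2.\tag{3}$$
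Since $C\ge0$ and $W\le1$, it follows that
$$\varrho^{-2}W(\theta)\pi_\theta\le T_\theta(u,\cdot)\le\varrho^2e^{\lambda C(u)}\pi_\theta.\tag{4}$$

Assumptions 2 and 3 give $W(\theta)\ge w_0e^{-L|\theta|}$. Jensen's inequality gives $e^{\lambda\mathcal L(\theta)}\le\pi_\theta(e^{\lambda C})=1/W(\theta)$.

Let $\bar s=s_\theta-\pi_\theta(s_\theta)$. Then $\nabla\mathcal L=\pi_\theta(C\bar s)$ and $\nabla^2\mathcal L=\pi_\theta\big(C(\bar s\bar s^\top+\nabla\bar s)\big)$. Both $\bar s$ and $\nabla\bar s$ are bounded by $c$, so
$$|\nabla\mathcal L(\theta)|+\|\nabla^2\mathcal L(\theta)\|\le c\,\mathcal L(\theta)\le c(1+|\theta|).\tag{5}$$
Finally, $H_\theta$ is an empirical covariance, so $\Pi_\theta(H_\theta)=\kappa\nabla\mathcal L(\theta)$.

### A.2 Sensitivity of the $n$-Step Kernel

The usual Lipschitz bound for the Poisson equation costs the square of the mixing time. The constant in Theorem 4.2 requires the first power, which the next lemma provides.

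**Lemma A.1.** *For $n\ge1$ and real $f$ with $|f|\le1$,*
$$|\nabla_\theta P_\theta^nf(u)|\le16L\big\lceil\log_2\big(32\varrho^2n^2e^{\lambda C(u)}\big)\big\rceil.$$

*Proof.* Fix $\theta$ and drop it from the notation. For a unit vector $v$, let $\psi=\langle v,s_\theta\rangle/L$. For $t\in\mathbb C$, define
$$T_t(u,du')=(1+t\psi(u'))T(u,du'),\qquad r_t=r-tT\psi,\qquad P_t=T_t+r_tI.$$
The acceptance probability does not depend on $\theta$. Hence the derivative of $P_\theta^nf(u)$ in direction $v$ is $LF'(0)$, where $F(t)=P_t^nf(u)$ is a polynomial.

Let $Q\ge T$ be the proposal kernel restricted to $\mathsf Z\times\mathsf Y$. The score is centered given $z'$, so $Q\psi=0$. Therefore $|T\psi|=|(Q-T)\psi|\le r$. Also $|T\psi|\le1-r$. Thus $P_t$ is a Markov kernel for $t\in[-1,1]$, and $|F|\le1$ on this interval.

We next bound $F$ on the complex disc $|t|\le1/4$. The complex measure
$$\mu_t(du,du')=(1+t\psi(u))\,\pi(du)P_t(u,du')$$
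is symmetric and satisfies $|\mu_t-\mu_0|\le\frac9{16}\mu_0$. Let $|\zeta|>1$ and let $g\in L^2(\pi)$ be complex-valued. Symmetry and $P_t1=1$ give
$$\big\langle(1+t\psi)(\zeta-P_t)g,g\big\rangle_\pi=\iint\Big[\frac{\zeta+1}4|g(u)-g(u')|^2+\frac{\zeta-1}4|g(u)+g(u')|^2\Big]d\mu_t.\tag{6}$$
Let $S$ be the right side with $\mu_0$ in place of $\mu_t$ and $|\zeta\pm1|$ in place of $\zeta\pm1$. Then $S\ge(|\zeta|-1)\|g\|^2$. The angle between $\zeta+1$ and $\zeta-1$ is less than $\pi/2$. So the modulus of (6) is at least $(2^{-1/2}-9/16)S\ge S/7$.

It follows that the bounded operator $(1+t\psi)(\zeta-P_t)$ and its adjoint are bounded below by $(|\zeta|-1)/7$. Hence $\zeta-P_t$ is invertible, with $\|(\zeta-P_t)^{-1}\|\le9/(|\zeta|-1)$. Cauchy's formula on $|\zeta|=1+1/(j+1)$ yields $\|P_t^j\|_{L^2(\pi)}\le9e(j+1)$.

Now expand
$$P_t^n=r_t^nI+\sum_{i=0}^{n-1}r_t^i\,T_tP_t^{n-1-i}.$$
Using $|r_t|\le1$ and (4), we obtain on the disc
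$$|F(t)|\le1+\tfrac54\cdot9e\,\varrho^2n^2e^{\lambda C(u)}\le F_*:=32\varrho^2n^2e^{\lambda C(u)}.$$

The $j$th coefficient of $F$ therefore has modulus at most $4^jF_*$. Truncating $F$ at degree $k=\lceil\log_2F_*\rceil$ changes it by at most $1$ on $[-1/8,1/8]$, so the truncation is bounded by $2$ there. Bernstein's inequality states that a real polynomial $p$ of degree at most $k$ satisfies $|p'(0)|\le(k/b)\max_{[-b,b]}|p|$. Thus $|F'(0)|\le16k$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 A Stopped Process

Set $a=\delta/8$ and $\ell(m)=\lceil\log(1/\gamma_m)\rceil$. Divide time into epochs $I_\ell=\{m:\ell(m)=\ell\}$, for $\ell\ge\ell_1:=\ell(1)$. By the choice of $\gamma_*$, we may assume that $\ell_1$ is large. We write $\lesssim$ for an inequality up to a factor $\ell^c$. The load condition gives
$$\sum_{m\in I_\ell}\gamma_m\le c\ell^2,\qquad |I_\ell|\le c\ell^2e^\ell.$$

Let $R_\ell=(1-3a)\ell/L$, and let $G_\ell$ be the set of populations whose costs are all at most $\ell^4$. We modify the parameter update, for $m\in I_\ell$, to
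$$\theta_m=\theta_{m-1}-\bar\gamma_mH^\ell_{\theta_{m-1}}(U_m),\qquad H^\ell_\theta=H_\theta\mathbf 1_{G_\ell},\qquad \bar\gamma_m=\gamma_m\mathbf 1_{\{m\le\sigma\}},$$
where $\sigma$ is the first $m\ge1$ with $|\theta_m|>R_{\ell(m)}$. The weights $\bar\gamma_m$ are predictable and nonincreasing. We analyze this stopped process, and then show that it equals LGS with high probability.

For $m\in I_\ell$,
$$|\theta_m-\theta_{m-1}|\le c\ell^4e^{-\ell}\,\mathbf 1_{G_\ell}(U_m).\tag{7}$$
Hence $\theta_{m-1}$ and $\theta_m$ lie in the ball $\mathcal B_\ell$ of radius $R_\ell+1$ about $0$. On this ball,
$$W(\theta)\ge1/\tau,\qquad \tau:=e^{(1-2a)\ell}.$$
In particular $\pi_\theta(C>x)\le\tau e^{-\lambda x}$, which gives
$$|\Pi_\theta(H^\ell_\theta)-\kappa\nabla\mathcal L(\theta)|\le LK\,\pi_\theta\big(C\mathbf 1_{\{C>\ell^4\}}\big)\le e^{-\ell}.\tag{8}$$

### B.2 Upper Bound on the Noise

Let $D^n_\theta=\mathbf P_\theta^n-\Pi_\theta$. By (4), for $\theta\in\mathcal B_\ell$,
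$$\|D_\theta^nf\|_\infty\le2K\big(1-1/(\varrho^2\tau)\big)^n\|f\|_\infty.\tag{9}$$
Let $d_n$ be the supremum, over $|f|\le1$ and $U\in G_\ell$, of the Lipschitz constant of $\theta\mapsto D_\theta^nf(U)$ on $\mathcal B_\ell$. We claim that
$$\sum_{n\ge0}d_n\le c\ell^6\tau.\tag{10}$$

For $n\le\tau\ell^2$, apply Lemma A.1 to each of the $K$ factors and use $|\nabla\Pi_\theta(f)|\le2KL$. This gives $d_n\le c\ell^4$. For larger $n$, write $D_\theta^n=(D^1_\theta)^n$. Directional derivatives of $D_\theta^1$ have norm at most $4KL$ on bounded functions. The product rule and (9) give $d_n\le cn(1-1/(\varrho^2\tau))^{n-1}$, and these terms sum to at most $1$. This proves (10).

Taking scalar products with unit vectors extends (9) and (10) to vector-valued $f$.

**Lemma B.1.** *Let $g_\theta=\big(H_\theta^\ell,\langle\nabla\mathcal L(\theta),H_\theta^\ell\rangle\big)$ and $\tilde g_\theta=g_\theta-\Pi_\theta(g_\theta)$. Then*
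$$\mathbb E\max_{m\in I_\ell}\Big|\sum_{j\in I_\ell,\,j\le m}\bar\gamma_j\tilde g_{\theta_{j-1}}(U_j)\Big|\lesssim e^{-a\ell}.$$

*Proof.* By (5), $g_\theta$ is bounded and Lipschitz in $\theta\in\mathcal B_\ell$, with constants $\lesssim1$. Put $v_\theta=\sum_{n\ge1}D_\theta^ng_\theta$ and $\hat g_\theta=\tilde g_\theta+v_\theta$, so that $\mathbf P_\theta\hat g_\theta=v_\theta$. By (9), $|v_\theta|\lesssim\tau$. By (9) and (10), $\theta\mapsto v_\theta(U)$ has Lipschitz constant $\lesssim\tau$ when $U\in G_\ell$.

Define
$$V_j=v_{\theta_j}(U_j),\qquad \xi_j=\hat g_{\theta_{j-1}}(U_j)-V_{j-1},\qquad \chi_j=V_j-v_{\theta_{j-1}}(U_j).$$
The $\xi_j$ are martingale differences, and
$$\tilde g_{\theta_{j-1}}(U_j)=\xi_j+(V_{j-1}-V_j)+\chi_j.$$
By (7), $|\chi_j|\lesssim\tau e^{-\ell}$. The weighted partial sums of the $\chi_j$ are therefore $\lesssim\tau e^{-\ell}$. Summation by parts gives the same bound for $V_{j-1}-V_j$, because the weights are nonincreasing.

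Since $|\hat g_{\theta_{j-1}}(U_j)-V_j|\lesssim1$,
$$\mathbb E|\xi_j|^2=\mathbb E|\hat g_{\theta_{j-1}}(U_j)|^2-\mathbb E|V_{j-1}|^2\le\mathbb E|V_j|^2-\mathbb E|V_{j-1}|^2+\ell^c\tau.$$
Summing over the epoch gives $\sum_j\mathbb E|\xi_j|^2\lesssim\tau^2+\tau e^\ell$. By Doob's inequality, the maximum of the weighted martingale has mean $\lesssim\sqrt{\tau e^{-\ell}}=e^{-a\ell}$. ∎

### B.3 Upper Bound on the Costs

**Lemma B.2.** *With probability at least $1-e^{-\ell_1}$, we have $U_m\in G_{\ell(m)}$ for all $m\ge1$.*

*Proof.* Fix an epoch $I_\ell$, a particle, and a time $t$ with $t+1\in I_\ell$. Set $x_0=(\ell-1)^4$ and $n=\lceil e^{(1-a)\ell}\rceil$. On $\mathcal B_\ell$,
$$\nu_\theta(C\le x_0)\ge W(\theta)-e^{-\lambda x_0}\ge1/(2\tau).$$
We bound the probabilities of two events, considering only times in the epoch.

*Long excursions.* By (3), a particle with cost above $x_0$ returns to $\{C\le x_0\}$ with probability at least $1/(2\varrho^2\tau)$ at each step. Since $n/\tau\ge e^{a\ell}$, it stays above $x_0$ at all times $t+1,\dots,t+n$ with probability at most $e^{-4\ell}$.

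*Fast climbs.* Condition on the past up to time $t$, and suppose that the cost is then at most $x_0$. Let $F(x)=\nu_{\theta_t}(C\le x)$ and $b=14\ell/\lambda$. Since $F(x_0)\ge e^{-\ell}$ and $F\le1$, some $x=x_0+ib$ with $0\le i\le c\ell$ satisfies
$$F(x+b)-F(x)\le F(x)/(4\varrho^4).$$
For large $\ell$, we have $x+b\le\ell^4$. By (7), during the next $n$ iterations $\nu_\theta$ stays within a factor $2$ of $\nu_{\theta_t}$.

Let $V=e^{\lambda(C-x)/2}\mathbf 1_{\{x<C\le x+b\}}$. From (3) and $1\wedge e^{-y}\le e^{-y/2}$,
$$T_\theta V(u)\le\frac{F(x)}{2\varrho^2}\,e^{\lambda(C(u)-x)/2}.$$
If $C(u)\le x$, this gives $P_\theta V(u)\le1$. If $x<C(u)\le x+b$, the acceptance probability is at least $F(x)/(2\varrho^2)$, so $P_\theta V(u)\le V(u)$. Therefore the expectation of $V$ at time $t+j$, on the event that the cost has not yet exceeded $x+b$, is at most $j$.

From a state with $C(u)\le x+b$, the probability of exceeding $x+b$ in one step is at most $\varrho^2e^{-\lambda b/2}(V(u)+1)$. The probability of exceeding it within $n$ steps is thus at most $\varrho^2n^2e^{-7\ell}\le e^{-4\ell}$.

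Suppose a particle enters the epoch with cost at most $x_0$ and later exceeds $\ell^4$ within it. Then one of these two events follows its last previous visit to $\{C\le x_0\}$. A union bound over times and particles gives probability at most $e^{-2\ell}$ per epoch.

If all earlier epochs obey their cost bounds, every particle enters $I_\ell$ with cost at most $(\ell-1)^4$. For the first epoch, this fails with probability at most $Ke^{-\lambda(\ell_1-1)^4}/w_0$. Summing these probabilities proves the lemma. ∎

### B.4 Conclusion of the Proof

Apply Taylor's formula to $\mathcal L(\theta_j)-\mathcal L(\theta_{j-1})$. By (5) and (7), the remainders over $I_\ell$ sum to $\lesssim e^{-\ell}$. Combine this with (8) and Lemma B.1, and sum over the epochs. We obtain a random variable $S\ge0$ with
$$\mathbb ES\le\sum_{\ell\ge\ell_1}\ell^ce^{-a\ell}\le e^{-3a\ell_1/4}$$
such that, for every $m$,
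$$\Big|\theta_m+\kappa\sum_{j\le m}\bar\gamma_j\nabla\mathcal L(\theta_{j-1})\Big|\le S,\qquad \mathcal L(\theta_m)+\kappa\sum_{j\le m}\bar\gamma_j|\nabla\mathcal L(\theta_{j-1})|^2\le\mathcal L(0)+S.$$

By Markov's inequality, $S\le e^{-a\ell_1/4}\le\epsilon$ with probability at least $1-e^{-a\ell_1/2}$. On this event, for $m\in I_\ell$, the Cauchy–Schwarz inequality and $\sqrt{1-\delta}\le1-4a$ give
$$|\theta_m|\le\sqrt{\kappa\Gamma_m(\Delta+S)}+S\le\frac{(1-4a)\ell}{L}\sqrt{1+S/\Delta}+S<R_\ell.$$
So the process is never stopped. By Lemma B.2, it coincides with LGS at all times, outside an event of probability at most $2e^{-a\ell_1/2}\le\epsilon$. This proves (1) and (2).

For the tracking error, fix $m$ and $0\le f\le1$. For the stopped process, set $X_j=D_{\theta_j}^{m-j}f(U_j)$. Then $\mathbb EX_0=0$ and $X_m=f(U_m)-\Pi_{\theta_m}(f)$. Since $\mathbf P_\theta D_\theta^n=D_\theta^{n+1}$,
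$$\mathbb E[X_j-X_{j-1}]=\mathbb E\big[(D_{\theta_j}^{m-j}-D_{\theta_{j-1}}^{m-j})f(U_j)\big].$$
By (7) and (10), the absolute values of these terms over $I_\ell$ sum to $\lesssim\tau e^{-\ell}=e^{-2a\ell}$. Hence $|\mathbb EX_m|\le e^{-a\ell_1}$. Returning to LGS gives $\mathcal E_m\le e^{-a\ell_1}+4e^{-a\ell_1/2}\le\epsilon$. ∎

## Appendix C. Proof of Theorem 4.1(ii)

Let $\ell=\log N$. From any initial population, run $\lceil\sqrt N\rceil$ iterations with $\theta=0$. By (4), the population is then within $o(1)$ of $\Pi_0$ in total variation, uniformly over $\mathcal C(w_0)$.

Next run $M=\lfloor N/K\rfloor-\lceil\sqrt N\rceil-1$ iterations with the constant step
$$\gamma=\frac{(1-\delta/2)\,\ell^2}{\kappa L^2\Delta M}.$$
With $b=\lceil M/\ell^6\rceil$, output an iterate $\theta_i$, $0\le i\le M-b$, that minimizes $|\theta_{i+b}-\theta_i|$.

The load tends to $1-\delta/2$. By Theorem 4.2, (1) and (2) hold with probability tending to one, with $\epsilon$ at most a negative power of $N$. We work on this event. By (2), every iterate is admissible.

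By (1) and (5), the iterates lie in a ball on which the gradient and Hessian of $\mathcal L$ are $O(\ell)$. Since $\gamma b$ has order $\ell^{-4}$, (1) shows that $\theta$ moves by $O(\ell^{-3})$ within any $b$ iterations. The gradient then changes by $O(\ell^{-2})$. Using (1) again, uniformly in $i$,
$$\frac{|\theta_{i+b}-\theta_i|}{\kappa\gamma b}=|\nabla\mathcal L(\theta_i)|+O(\ell^{-2}).$$
So the output minimizes the gradient norm over $i\le M-b$, up to $O(\ell^{-2})$. By (2),
$$\min_{i\le M-b}|\nabla\mathcal L(\theta_i)|^2\le\frac{\Delta+\epsilon}{\kappa\gamma(M-b)}=\frac{(1+o(1))L^2\Delta^2}{(1-\delta/2)\,\ell^2}.$$
The result follows from $(1-\delta/2)^{-1/2}<1+\delta$. ∎

## Appendix D. Lower Bounds

In all the examples, $\mathsf Z=[0,1]$, the encoder and the proposal are uniform, and the decoder ignores $z$. The decoder has the form $p_\theta(y)\propto w_ye^{\theta\varphi_y}$, with $\theta\in\mathbb R$ and $\varphi_y\in[0,L]$. Thus $|s_\theta|\le L$ and $|\partial_\theta s_\theta|\le L^2/4$, and Assumptions 1 and 2 hold.

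### D.1 A Family of Objectives

Fix $\eta\in(0,1/4]$. For large $\ell$, put
$$A=\frac{4(1-\eta)\Delta}{\eta},\qquad \bar\theta=\frac{(1+2\eta)\ell}{L},\qquad h=\frac\eta{\bar\theta}\le L,\qquad w_0=\frac2{2+e^{\lambda A}}.$$
For $\ell\le Lt\le L\bar\theta-\sqrt\ell$ and $2A\le D\le L\bar\theta/\lambda$, consider
$$\mathcal L(\theta)=\frac{A+De^{L(\theta-t)}}{e^{h\theta}+1+e^{L(\theta-t)}}.\tag{11}$$

**Lemma D.1.** *For large $\ell$, uniformly in $t$ and $D$, we have $\mathcal L(0)-\inf\mathcal L\le\Delta$. Moreover, every $(1-4\eta)L\Delta/\ell$-stationary point satisfies $L|\theta-t|<\sqrt\ell$.*

*Proof.* Write $\mathcal L=R+\omega(D-R)$, where
$$R(\theta)=\frac A{1+e^{h\theta}},\qquad \omega(\theta)=\frac{e^{L(\theta-t)}}{e^{h\theta}+1+e^{L(\theta-t)}}.$$
Then $\mathcal L\ge R$ and $0\le\omega'\le L\omega$. Also $\mathcal L(0)=A/2+o(1)$ and $A/2\ge6\Delta$.

For $\theta\ge t+\sqrt\ell/L$, we have $\omega\ge1/2$ and hence $\mathcal L\ge A$. These points are not admissible, and they include all $\theta\ge\bar\theta$. For $\theta\le\bar\theta$,
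$$\mathcal L(\theta)\ge R(\bar\theta)\ge A/2-A\eta/4=A/2-(1-\eta)\Delta.$$
This proves the first claim.

For $\theta\le-2\bar\theta$, we have $\mathcal L\ge\frac A2(1+\tanh\eta)\ge A/2+1.4\Delta$. These points are not admissible either.

Finally, let $-2\bar\theta\le\theta\le t-\sqrt\ell/L$. Then $\omega\le e^{-\sqrt\ell}$ and $|R'|=Ah/(4\cosh^2(h\theta/2))\ge(1-\eta^2)Ah/4$. Therefore
$$|\mathcal L'(\theta)|\ge\frac{(1-\eta)(1-\eta^2)}{1+2\eta}\,\frac{L\Delta}\ell-O\big(\ell e^{-\sqrt\ell}\big)>(1-4\eta)\frac{L\Delta}\ell.\qquad∎$$

### D.2 Proof of Theorem 4.1(i)

Take $\eta=\delta/4$, $\ell=\log N$ and $J=\lfloor\eta\sqrt\ell/4\rfloor$. For $1\le i\le J$, define $t_i$ by $Lt_i=(1+\eta)\ell+3i\sqrt\ell$. The solutions are $0$, $1$, and the pairs $(i,r)\in\{1,\dots,J\}\times\{1,\dots,N\}$. Each instance is specified by one hidden pair $(i_*,r_*)$.

| Solution | Unnormalized decoder weight | Cost |
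|---|---|---|
| $0$ | $e^{h\theta}$ | $0$ |
| $1$ | $e^{\lambda A}$ | $A$ |
| $(i,r)$ | $e^{2\lambda A+L(\theta-t_i)}$ | $2A$ if hidden, otherwise $L\bar\theta/\lambda$ |

The decoder is the same in every instance, and $\lambda\max C\le(1+\delta)\ell$. At $\theta=0$, the pairs have total weight at most $Je^{2\lambda A-\eta\ell}\le1$. Hence $W(0)\ge w_0$.

After multiplication by $e^{-\lambda C}$, the hidden pair has weight $e^{L(\theta-t_{i_*})}$. The other pairs together have weight at most $e^{L(\theta-\bar\theta)}$, which is smaller. All these weights are proportional to $e^{L\theta}$. The objective therefore has the form (11), with
$$0\le L(t_{i_*}-t)\le\log2,\qquad 2A\le D\le L\bar\theta/\lambda.$$
By Lemma D.1, the instance belongs to $\mathcal C(w_0)$, and a successful output must lie in the window $L|\theta-t_{i_*}|<\sqrt\ell+1$. The $J$ possible windows are disjoint.

Choose the hidden pair uniformly, and fix the internal randomness of the algorithm. Consider the reference run in which every queried pair is reported to have cost $L\bar\theta/\lambda$, stopped after at most $N$ queries. This run does not depend on the hidden pair. It queries that pair with probability at most $N/(JN)=1/J$. Its output lies in the correct window with probability at most $1/J$.

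Unless the reference run queries the hidden pair, the actual run is identical to it. The average success probability is thus at most $2/J=O(\ell^{-1/2})$. The same bound then holds for at least one instance. ∎

### D.3 Proof of Theorem 4.3

Choose $\eta\in(0,1/4]$ so small that
$$1-\eta-\frac{(1+2\eta)^2}{(1-\eta)(1+\delta)}>\frac{2\delta}5.\tag{12}$$
This is possible because the left side tends to $\delta/(1+\delta)>\delta/2$ as $\eta\to0$.

The instance $\mathcal I_\ell$ has three solutions $0,1,*$. Their decoder weights are $e^{h\theta},e^{\lambda A},e^{L\theta}$, and their costs are $0,A,B$, where $B=(1+\eta)\ell/\lambda$. Up to a common shift, these costs are the lengths of the three tours through the corners of a rectangle with sides $A/2+\sqrt{AB/2}$ and $B/2+\sqrt{AB/2}$. Indeed, its diagonal is $(A+B)/2+\sqrt{AB/2}$.

We have $W(0)\ge w_0$, and the objective is (11) with $t=\lambda B/L$ and $D=B$. So $\mathcal I_\ell\in\mathcal C(w_0)$ and $\pi_\theta(*)=\omega(\theta)$.

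Let $\Omega$ be the event that no particle occupies $*$ at any time up to $M$. For $M\le\ell^3e^\ell$,
$$\mathbb P(\Omega^c)\le K(M+1)e^{-\lambda(B-A)}=o(1).$$
Let $n_m^0$ and $n_m^1$ count the particles at $0$ and $1$, and put $Q_m=4n_m^0n_m^1/K^2\in[0,1]$. When no particle is at $*$, the gradient estimate equals $-AhQ_m/4$. Thus, on $\Omega$,
$$\theta_m=\frac{(1-\eta)\Delta}{\bar\theta}\sum_{j\le m}\gamma_jQ_j,\qquad m\le M.\tag{13}$$

**Part (i).** Let $\varepsilon=\max_{m\le M}\mathcal E_m$. Testing whether the first particle is at $*$ gives $\mathbb E\,\omega(\theta_m)\le\varepsilon+o(1)$ for all $m\le M$. Since $\omega\ge1/2$ beyond $\bar\theta$,
$$\mathbb P(\theta_M>\bar\theta)\le2\varepsilon+o(1).$$

For every $\theta\ge0$,
$$4\pi_\theta(0)\pi_\theta(1)=\frac{(1-\omega(\theta))^2}{\cosh^2(h\theta/2)}\ge1-\eta-2\omega(\theta).$$
For $\theta\le\bar\theta$ this follows from $h\theta\le\eta$, and for larger $\theta$ the right side is negative. Under $\Pi_\theta$, the statistic $Q$ has mean $4\kappa\pi_\theta(0)\pi_\theta(1)$. Testing with $Q$ and using $\kappa\ge1/2$ gives, uniformly in $m\le M$,
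$$\mathbb EQ_m\ge\kappa\big(1-\eta-4\varepsilon-o(1)\big).$$

The sum $\sum_{m\le M}\gamma_mQ_m$ never exceeds $\Gamma_M$. By (13), it is at most $\bar\theta^2/((1-\eta)\Delta)$ on $\Omega\cap\{\theta_M\le\bar\theta\}$. Taking expectations,
$$\kappa\Gamma_M\big(1-\eta-4\varepsilon-o(1)\big)\le\frac{\bar\theta^2}{(1-\eta)\Delta}+\Gamma_M\big(2\varepsilon+o(1)\big).$$
Divide by $\kappa\Gamma_M\ge(1+\delta)\ell^2/(L^2\Delta)$. By (12), $8\varepsilon\ge2\delta/5$ for large $\ell$, which is the claim.

Now take a positive nonincreasing schedule with $\Lambda>1+\delta$. Let $M$ be the first index at which the ratio defining $\Lambda$ exceeds $1+\delta$. Set $\ell=\log(1/\gamma_M)$, which is large when $\gamma_1$ is small. By minimality, $M\gamma_M\le\Gamma_M\le c\ell^2+1$. Hence $M\le\ell^3e^\ell$, and the bound just proved applies.

**Part (ii).** Take $\ell=\log M$. Let $\sigma$ be the first time at which $\theta_m>\bar\theta$ or a particle occupies $*$. Call a time $m<\sigma$ *mixed* if $Q_m>0$, and *homogeneous* otherwise. At mixed times, $Q_m\ge4/K^2$. The identity in (13) holds before $\sigma$, so
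$$\sum_{1\le m<\sigma,\ m\text{ mixed}}\gamma_m\le c\ell^2.\tag{14}$$

For $0\le\theta\le\bar\theta$, both $p_\theta(0)$ and $p_\theta(1)$ lie in $[e^{-L\theta}/c,\,ce^{-L\theta}]$, and both are at most $1-1/c$. A mixed time $m$ can be followed by a homogeneous time only if some particle proposes $0$ or $1$. This has conditional probability at most $ce^{-L\theta_m}$.

During the resulting homogeneous stretch, the parameter remains equal to $\theta_m$. Each iteration ends the stretch with probability at least $e^{-L\theta_m}/c$. It suffices that the first particle switches to the other solution in $\{0,1\}$ while the second does not propose that solution. The expected length of the stretch is therefore at most $ce^{L\theta_m}$.

The two exponential factors cancel. Since the steps are nonincreasing, each mixed time $m$ contributes at most $c\gamma_{m+1}$, in expectation, to the sum of the steps at homogeneous times. An initial homogeneous stretch contributes at most $c\gamma_1$. Together with (14), this gives
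$$\mathbb E\sum_{1\le m<\sigma}\gamma_m=O(\ell^2),\qquad\text{so}\qquad \mathbb P(\sigma>M)=O(\ell^2/\Gamma_M)\to0.$$

On $\Omega\cap\{\sigma\le M\}$, the parameter is nondecreasing by (13), so $\theta_M>\bar\theta$. It follows that
$$\pi_{\theta_M}(*)\ge\omega(\bar\theta)\ge1-(1+e^\eta)e^{-\eta\ell},$$
while no particle has visited $*$. ∎
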